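# Asymptotically Exact Thresholds of High-Dimensional Toric Codes: Convergence to the Hashing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold of the two-dimensional toric code lies very close to the hashing bound, the error rate at which the coherent information of an unencoded qubit vanishes. A replica duality argument predicts equality, but numerics show a small discrepancy. We prove that the prediction becomes exact as the dimension grows. Consider the $D$-dimensional hypercubic toric code with qubits on $k$-cells, under independent Pauli-$X$ and $Z$ errors. Taking the thermodynamic limit first and then $D\to\infty$, its thresholds obey $h(p_x)=k/D+o(1)$ and $h(p_z)=1-k/D+o(1)$, uniformly in $k$, where $h$ is the binary entropy. Outside these $o(1)$ windows, the logical information in each sector is either fully recoverable or completely lost. In particular, the thresholds of the self-dual codes tend to $11.003\%$. We also show that every Pauli channel below the hashing bound is corrected by some hypercubic toric code, and that the depolarizing threshold tends to $18.93\%$ for a suitable ratio $k/D\approx0.453$.

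---

*Introduction.*— The noise that a quantum memory can tolerate is determined by its coherent information, and for a topological code the limit is set by a phase transition. Dennis et al. [1] related decoding of the toric code to the random-bond Ising model on the Nishimori line. Lee [2] expressed the coherent information of the decohered code exactly in terms of that model, and Niwa and Lee [3] treated general CSS codes. These formulas identify the transition, but they do not locate it.

Lee noted that the numerical critical rate $0.1094$ [4] nearly equals the rate $0.1100$ at which the coherent information of a raw qubit vanishes. The latter is the hashing bound [5], and the coincidence has a long history. Replica duality predicts $h(p_c)=1/2$ for self-dual spin and gauge models [6,7], and $h(p_c)+h(p_c^*)=1$ for dual pairs [8]. The argument was recently extended to a broad class of quantum codes [9]. It is heuristic, and on the square lattice numerics give $h(p_c)\approx0.4976$ (see [10]). Neither inequality is automatic. Degenerate codes can exceed the hashing bound [11], while lower bounds from cluster counting [1,12] tend to zero as the check weights grow.

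In this work, we prove that the duality relation holds asymptotically for hypercubic toric codes of large dimension, and we determine each of the two thresholds separately. The proof has two parts. We first show that a classical code on the simplex, which describes the toric code locally, has optimal entropy up to an error smaller than any power of $D$. We then convert this estimate into control of the logical sectors at every system size, on both sides of the transition.

High-dimensional toric codes were studied at finite temperature in [13], and the link between many-body Nishimori models and Shannon capacity goes back to Sourlas [14]. The closest rigorous results are the capacity theorems for Reed–Muller codes [15–17] and, for erasures, quantum Tanner codes [18]. We borrow the area theorem [19] (see [20] for quantum versions) and the idea of comparing several estimates of one bit [16,17]. Our nets follow high-dimensional contour counting [21], and the use of a slightly noisier channel is in the spirit of [22].

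*Model.*— Place qubits on the $n=\binom Dk L^D$ $k$-cells of the cubic torus $(\mathbb Z/L)^D$, with $L\ge3$ and $1\le k<D$. Let $\partial$ and $\delta=\partial^T$ be the boundary and coboundary maps over $\mathbb F_2$. Write a Pauli error as $E=(E^x,E^z)\in G^n$, with $G=\mathbb F_2^2$. The stabilizers and the undetectable errors are
$$\mathcal S=\operatorname{im}\partial\oplus\operatorname{im}\delta,\qquad \mathcal N=\ker\partial\oplus\ker\delta .$$
There are $K=\binom Dk$ logical qubits, and each check has weight at most $2D$. Nontrivial cycles have weight at least $L^k$, and nontrivial cocycles at least $L^{D-k}$. Lattice duality exchanges $(\delta,k)$ with $(\partial,D-k)$.

Errors on different qubits are independent with a common law $\mu$. Entropies are in bits and $\log=\log_2$. Entangle the code $Q$ maximally with a reference $R$. After the noise, $S(RQ)=H(E+\mathcal S)$ and $S(Q)=K+H(E+\mathcal N)$, so [2,3]
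$$I_c=K-A,\qquad A=H(E+\mathcal S\mid E+\mathcal N).\tag{1}$$
For independent $X$ and $Z$ errors this becomes
$$I_c=K-A_{D,D-k,L}(p_x)-A_{D,k,L}(p_z).\tag{2}$$
Here $A_{D,k,L}(p)\in[0,K]$ is the entropy $A$ for $G=\mathbb F_2$, $\mathcal S=\operatorname{im}\delta$, $\mathcal N=\ker\delta$ and $\mu=\mathrm{Bernoulli}(p)$. It is the mean entropy of the twist sectors of a random-sign $(k-1)$-form $\mathbb Z_2$ gauge theory on the Nishimori line.

**Theorem 1.** Fix $0<p<1/2$ and $\epsilon>0$. There are $D_0$ and $c>0$ such that, for all $D\ge D_0$, $1\le k<D$ and $L\ge3$:

(a) if $h(p)\le1-k/D-\epsilon$, then $A_{D,k,L}(p)\le\exp(-cL^{D-k})$;

(b) if $h(p)\ge1-k/D+\epsilon$, then $A_{D,k,L}(p)\ge K-\exp(-cL^k/D^3)$.

**Theorem 2.** Fix $\epsilon>0$ and a Pauli law $\mu$ of full support, with single-qubit entropies $h_z=H(E^z_i)$ and $h_{x|z}=H(E^x_i|E^z_i)$. There are $D_0$ and $c>0$ such that, for all $D\ge D_0$, $1\le k<D$ and $L\ge3$, with $w_0=L^{\min(k,D-k)}$:

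(a) if $h_z\le1-k/D-\epsilon$ and $h_{x|z}\le k/D-\epsilon$, then $I_c\ge K-e^{-cw_0}$;

(b) if $h_z\ge1-k/D+\epsilon$ and $h_{x|z}\ge k/D+\epsilon$, then $I_c\le-K+e^{-cw_0/D^3}$.

We prove the two theorems together. Positive constants $c,C$ may change from line to line, but never depend on $D$, $k$ or $L$.

*Simplex Codes.*— For an $\mathbb F_2$-valued function $X$ on subsets of $[D]$, set $(\delta X)_S=\sum_{j\in S}X_{S\setminus j}$. This complex is exact for $D\ge1$. Let $\mathcal C_{D,k}=\ker\delta=\operatorname{im}\delta$ on the $k$-subsets, for $0\le k\le D$. This code has length $N=\binom Dk$ and rate $k/D$.

To cover correlated errors we allow side information. Each coordinate carries an independent copy of a pair $(z,\sigma)$, where $z$ is a bit, $\sigma$ takes finitely many values, and $\theta_\sigma=\mathbb E[(-1)^z|\sigma]\in(-1,1)$. Put $\mathsf C=1-H(z|\sigma)$. For $X$ uniform in $\mathcal C_{D,k}$, define
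$$\phi(D,k)=\frac{H(X|X+z,\sigma)}N=\frac{H(z|\delta z,\sigma)}N,\qquad \psi(D,k)=1-\frac{H(X+z|\sigma)}N .$$

**Proposition 3.** Fix the law of $(z,\sigma)$ and $\epsilon>0$. Then $\phi(D,k)$ decays faster than any power of $D$, uniformly in $k\le(\mathsf C-\epsilon)D$. The same holds for $\psi(D,k)$, uniformly in $k\ge(\mathsf C+\epsilon)D$.

If $\mathsf C=0$ then $\psi=0$, so assume $0<\mathsf C<1$. The proof uses an interpolation, a block decomposition and a random root.

**Interpolation.** Give each coordinate an independent uniform variable $\tau_i\in[0,1]$. For $t\in[0,2]$, the observation $Y_i(t)$ contains $X_i+z_i$ if $\tau_i\le t$, and also contains $X_i$ if $\tau_i\le t-1$. All entropies and estimates in this proof are conditioned on $\sigma$ and $\tau$. Put
$$v(M)=1-\mathbb E_\sigma h\Big(\frac{1-\theta_\sigma M}2\Big),\qquad u_-=\mathsf C-v,\qquad u_+(M)=h\Big(\frac{1-M}2\Big)-u_-(M).$$
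For a bit with prior magnetization $M$, $u_-$ is the information in one noisy observation and $u_+$ is the entropy that remains. Both are even and vanish at $\pm1$. Differentiation gives
$$c\le v''\le C,\qquad u_\pm''\le-c,\qquad v(0)=v'(0)=0.\tag{3}$$

Write $u_s=u_-$ for $s<1$ and $u_s=u_+$ for $s>1$. Let $B$ be a set of coordinates, let $\mathcal G$ consist of bits and observations outside $B$, and let $M_i=\mathbb E[(-1)^{X_i}|\mathcal G,Y_{B\setminus i}(s)]$. Entropies are affine in each observation probability, so
$$-\partial_sH(X_B|\mathcal G,Y_B(s))=\sum_{i\in B}\mathbb E\,u_s(M_i),\qquad \partial_sH(Y_B(s)|\mathcal G)=\sum_{i\in B}\big(1-\mathbb E\,v(M_i)\big),\tag{4}$$
the latter for $s<1$. If $B$ is the whole code, all $M_i$ have the law of one variable $M(s)$, and
$$\frac kD=\int_0^2\mathbb E\,u_s(M(s))\,ds,\qquad \phi=\int_1^2\mathbb E\,u_+(M(s))\,ds,\qquad \psi=\int_0^1\mathbb E\,v(M(s))\,ds.\tag{5}$$

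**Blocks.** Fix $J\subset[D]$ with $|J|=d\ge1$. Group the subsets $S$ into blocks according to $U=S\setminus J$, and order the blocks by increasing $|U|$, breaking ties arbitrarily. With $\delta_J$ the differential of the simplex on $J$,
$$(\delta X)_U=\delta_JX_U+\sum_{j\in U}X_{U\setminus j}.$$
Given the earlier blocks $X_{<U}$, the block $X_U$ is uniform on a coset of $\mathcal C_{d,k-|U|}$. Indeed, the earlier blocks determine $\delta_JX_U$. Conversely, if $y$ is supported in block $U$, the codeword $\delta y$ vanishes on earlier blocks and equals $\delta_Jy$ on $U$.

Apply this to $[D]\subset[D+1]$, where there are two blocks. For a bit of $\mathcal C_{D+1,k}$ in the first block, discarding the second block leaves the estimation problem for $\mathcal C_{D,k}$. For a bit in the second block, revealing the first leaves the problem for $\mathcal C_{D,k-1}$. By (5) and Jensen's inequality,
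$$\phi(D,k-1)\le\phi(D,k),\qquad \psi(D,k-1)\ge\psi(D,k).\tag{6}$$

**Random root.** Fix $\alpha\in(0,1)$. Let $S_0\subset[D]$ contain each direction independently with probability $\alpha$, and use the code with $k=|S_0|$. The root $S_0$ is known to the observer, who estimates $\xi=(-1)^{X_{S_0}}$. Take independent triples $\omega_I=(z_I,\sigma_I,\tau_I)$ for all $I\subset[D]$, and assign $\omega_{S\triangle S_0}$ to coordinate $S$. With $U=S_0\setminus J$, define
$$\begin{aligned}
M_D(t)&=\mathbb E[\xi\mid Y_{\ne S_0}(t)],\\
M_J(s)&=\mathbb E[\xi\mid X_{<U},\,Y_{U,\ne S_0}(s)],\\
M^+(s,t)&=\mathbb E[\xi\mid X_{<U},\,Y_{U,\ne S_0}(s),\,Y_{>U}(t)] &&(s\ge t),\\
M^-(s,t)&=\mathbb E[\xi\mid Y_{<U}(t),\,Y_{U,\ne S_0}(s)] &&(s\le t).
\end{aligned}$$
Here $Y_{U,\ne S_0}$ denotes the observations in block $U$ other than the root. Observations of revealed bits are redundant. Hence $M^+(s,t)$ refines both $M_D(t)$ and $M_J(s)$, while both of these refine $M^-(s,t)$.

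By linearity of the code, $g_D(t)=\xi M_D(t)$ depends only on $(S_0,\omega)$. It is invariant under permutations of $[D]$. By the block property, $g_J(s)=\xi M_J(s)$ is the function $g_d(s)$ evaluated on $S_0\cap J$ and $(\omega_I)_{\emptyset\ne I\subset J}$. Put $m_D(t)=\mathbb Eg_D(t)=\mathbb EM_D(t)^2$, which is nondecreasing in $t$.

Expand $H(X|Y(t))$ and $H(Y(t))$ by the chain rule over blocks, and apply (4) in each block. Given $k$, the root is a uniform coordinate. Dividing by $N$ and averaging over $k$ therefore gives
$$\begin{aligned}
\int_t^2\mathbb E\,u_s(M_D(s))\,ds&=\int_t^2\mathbb E\,u_s(M^+(s,t))\,ds,\\
\int_0^t\mathbb E\,v(M_D(s))\,ds&=\int_0^t\mathbb E\,v(M^-(s,t))\,ds\qquad(t\le1).
\end{aligned}\tag{7}$$

**Lemma 4.** As $D\to\infty$, $m_D(1)\to1$ if $\alpha<\mathsf C$, and $m_D(1)\to0$ if $\alpha>\mathsf C$.

*Proof.* Denote the first quantity in (7) by $\bar\phi_D(t)$. By (3),
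$$\bar\phi_d(t)-\bar\phi_D(t)\ge c\int_t^2\mathbb E\big(M^+(s,t)-M_J(s)\big)^2ds .$$
In particular, $\bar\phi_D(t)$ decreases to a limit $\bar\phi_\infty(t)$. Since $|M_D|\le1$, the integrand is at least the square of
$$\mathbb E[(M^+-M_J)M_D]=\mathbb E[(1-g_J)g_D]=(1-m_d(s))\,m_D(t)-\operatorname{Cov}(g_J,g_D).$$
Disjoint sets $J$ give independent variables $g_J$, all with the same covariance with $g_D$. Cauchy–Schwarz applied to their sum gives $|\operatorname{Cov}(g_J,g_D)|\le\lfloor D/d\rfloor^{-1/2}$. With $m^*(t)=\limsup_Dm_D(t)$, we obtain
$$\bar\phi_d(t)-\bar\phi_\infty(t)\ge c\,m^*(t)^2\int_t^2(1-m_d(s))^2ds .$$

The left side tends to zero as $d\to\infty$. Thus $m^*(t)>0$ forces $m_d(s)\to1$ for every $s>t$. There is therefore a $t_*\in[0,2]$ such that $m_D(t)\to0$ below $t_*$ and $m_D(t)\to1$ above it. The first identity in (5), averaged over $k$, now gives $\alpha=\int_0^{t_*}u_s(0)\,ds$. Since $u_-(0)=\mathsf C$ and $u_+(0)=1-\mathsf C$, the numbers $t_*-1$ and $\alpha-\mathsf C$ have the same sign. ∎

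*Simplex Codes II.*— The passage to infinite volume needs a decay rate that beats the size of a lattice neighborhood. The next lemma, proved in the Supplementary Material, shows that the full estimate and the block estimate differ substantially even when $J$ contains almost every direction.

**Lemma 5.** There is $c_0\in(0,1/2)$, depending only on the noise, with the following property. Fix $\alpha\ne\mathsf C$ and $\eta\in(0,1/2)$, and let $d=\lfloor(1-\eta)D\rfloor$. For all sufficiently large $D$:

(i) if $\alpha<\mathsf C$, then for all $1\le t\le s\le2$,
$$\mathbb Eu_+(M^+(s,t))\le(\tfrac12-c_0)\big[\mathbb Eu_+(M_D(t))+\mathbb Eu_+(M_J(s))\big];$$

(ii) if $\alpha>\mathsf C$, then for all $0\le s\le t\le1$,
$$\mathbb Ev(M^-(s,t))\le(\tfrac12-c_0)\big[\mathbb Ev(M_D(t))+\mathbb Ev(M_J(s))\big].$$

*Proof of Proposition 3.* Let $0\le x\le y\le1$. In case (i), put $e_D(x)=\mathbb Eu_+(M_D(1+x))$ and $e^*(y,x)=\mathbb Eu_+(M^+(1+y,1+x))$. In case (ii), put $e_D(x)=\mathbb Ev(M_D(1-x))$ and $e^*(y,x)=\mathbb Ev(M^-(1-y,1-x))$.

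In both cases Jensen's inequality gives $e^*(y,x)\le e_d(y)$. Set $\Theta_D=\int_0^1y\,e_D(y)\,dy$. Integrating (7) gives
$$\Theta_d-\Theta_D=\iint_{0<x<y<1}\big[e_d(y)-e^*(y,x)\big]\,dx\,dy\ \ge0 .$$
Keep only the region $y<(1+2c_0)x$, and use Lemma 5 there:
$$\Theta_d-\Theta_D\ge(\tfrac12+c_0)\frac{2c_0}{1+2c_0}\,\Theta_d-(\tfrac12-c_0)\,2c_0\,\Theta_D\ge2c_0^2\,\Theta_d .$$
Thus $\Theta_D\le(1-2c_0^2)\,\Theta_{\lfloor(1-\eta)D\rfloor}$ for large $D$. Since $c_0$ does not depend on $\eta$, iteration shows that $\Theta_D$ decays faster than any power. So does $\int_0^1e_D$, which is at most $2\sqrt{\Theta_D}$ because $0\le e_D\le1$.

By (5), this integral is $\mathbb E\phi(D,|S_0|)$ in case (i) and $\mathbb E\psi(D,|S_0|)$ in case (ii). Take $\alpha=\mathsf C-\epsilon/2$ and $\alpha=\mathsf C+\epsilon/2$, respectively. These lie in $(0,1)$ whenever the claim is not vacuous. The law of large numbers for $|S_0|$ and the monotonicity (6) finish the proof. ∎

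*From the Simplex to the Torus.*— Assume the hypothesis of part (a) or (b) of either theorem. Let $\Sigma$ be a uniform element of $\mathcal S$, independent of $E$.

**Lemma 6.** Let $\nu$ be a fixed law on $G$ sufficiently close to $\mu$. For large $D$, every $L\ge3$ and every set $B$ of $k$-cells,
$$\begin{aligned}
H_\nu(E_B\mid E_{B^c},E+\mathcal N)&\le D^{-5}|B| &&\text{in case (a)},\\
|B|\log|G|-H_\nu\big((E+\Sigma)_B\big)&\le D^{-5}|B| &&\text{in case (b)}.
\end{aligned}$$

*Proof.* Take $\nu$ close enough to have full support and to satisfy the hypotheses with $\epsilon/2$. Partition the cells of the $L$-cycle, with vertices $v_j$ and edges $e_j=[v_j,v_{j+1}]$, into the ordered groups
$$\{v_0\},\ \{v_1,e_0\},\ \dots,\ \{v_{L-1},e_{L-2}\},\ \{e_{L-1}\}.$$
Products of $D$ groups, ordered lexicographically, partition the cells of the torus. On a product $\Pi$, the map $\delta$ is a simplex differential $\delta_\Pi$ in the paired directions, plus terms from earlier products. For noise $(z,\sigma)$ as above and a uniform $(k-1)$-cochain $y$, the chain rule gives
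$$H(z|\delta z,\sigma)\le\sum_\Pi H(z_\Pi|\delta_\Pi z_\Pi,\sigma_\Pi),\qquad H(z+\delta y|\sigma)\ge\sum_\Pi H(z_\Pi+\delta_\Pi y_\Pi|\sigma_\Pi).$$
For the second inequality, condition on both $z$ and $y$ in the earlier products.

A uniform $k$-cell lies in a simplex code $\mathcal C_{D',k'}$, with $k'\sim\mathrm{Bin}(k,1-1/L)$ and $D'-k'\sim\mathrm{Bin}(D-k,1-1/L)$. Except with probability $Ce^{-cD}$, we have $D'\ge D/2$ and $|k'/D'-k/D|\le\epsilon/4$. Proposition 3 then proves the lemma for $G=\mathbb F_2$ and $|B|=n$, with any power of $D$.

For $G=\mathbb F_2^2$, use
$$H(E|E+\mathcal N)\le H(E^z|\delta E^z)+H(E^x|\partial E^x,E^z),$$
$$H(E+\Sigma)\ge H(E^z+\Sigma^z)+H(E^x+\Sigma^x|E^z).$$
Treat the second terms on the dual lattice, with $\sigma=E^z$.

Finally, lattice symmetries act transitively on the $k$-cells. Shearer's inequality [23], applied to the images of $B$ or $B^c$, gives $H((E+\Sigma)_B)\ge\frac{|B|}nH(E+\Sigma)$ and $H(E_{B^c}|E+\mathcal N)\ge\frac{|B^c|}nH(E|E+\mathcal N)$. This proves the lemma for general $B$. ∎

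Call two $k$-cells adjacent if they share a $(k-1)$-face or lie in a common $(k+1)$-cell. A ball of radius $r$ in this graph has at most $\Delta^r$ cells, where $\Delta=4D^2$.

Put $(\mathcal Z,\mathcal Z_0)=(\mathcal N,\mathcal S)$ in case (a). Put $(\mathcal Z,\mathcal Z_0)=(\mathcal S^\perp,\mathcal N^\perp)$ in case (b), where $\perp$ refers to the ordinary dot product. In Theorem 1, set $w_0=L^{D-k}$ in case (a) and $w_0=L^k$ in case (b). Write $|a|$ for the number of cells in the support of $a$. Every $a\in\mathcal Z$ has three properties.

- **(G1)** Its restriction to a connected component of its support lies in $\mathcal Z$.
- **(G2)** Every cell of its support has at least $\epsilon D$ neighbors in the support.
- **(G3)** If $|a|<w_0$, then $a\in\mathcal Z_0$.

For (G2), each of the $2k$ faces of a cell in a cycle belongs to another cell of the cycle, and these cells are distinct for $L\ge3$. A cocycle likewise supplies $2(D-k)$ neighbors. In each case the hypotheses make the relevant numbers $k$ or $D-k$ at least $\epsilon D$. They also give $w_0\ge L^{\epsilon D}$. Since $K\le n\le(2L)^D$, factors of $n$ and $K$ can be absorbed into $e^{-cw_0/D^3}$.

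Fix an order on the cells. Define the *net* $T(a)$ by scanning the support of $a$ and keeping each cell that is at distance at least $3$ from all cells already kept. Call a set $T$ *separated* if its cells have mutual distances at least $3$. For such a set, let
$$B(T)=\{i:\ \operatorname{dist}(i,j)\le2\text{ for some }j\in T\text{ with }j\le i\}.$$
Induction along the order shows that
$$T(a)=T\iff T\subset\operatorname{supp}a\subset B(T).\tag{8}$$
The unit balls around the cells of $T$ are disjoint. Hence, for $a\in\mathcal Z$ with $T(a)=T$ and $D\ge16$,
$$\epsilon D|T|\le|a|\le\Delta^2|T|,\qquad D^{-5}|B(T)|\le|T|.\tag{9}$$

A *polymer* is a nonempty separated set that is connected by steps of length at most $5$. Every separated set splits into maximal polymers, which we call its components. If $a\ne0$ has connected support, then $T(a)$ is a polymer. At most $(e\Delta^5)^j$ polymers of size $j$ contain a given cell.

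*Coherent Information.*— We now treat the two sides of the transition.

**(1) Below threshold: proof of part (a).** The law $\mu$ has an atom $g_*$ of mass greater than $1/2$. In Theorem 2 this follows from $H(\mu)=h_z+h_{x|z}<1$. Let $\pi$ be uniform on $G\setminus\{g_*\}$, and set $\nu=(1-\rho)\mu+\rho\pi$. Fix $\rho>0$ small enough that $\nu(g_*)>1/2$ and Lemma 6 applies.

Decode by choosing an error that has the observed syndrome and maximizes the product probability $\nu(\cdot)$. If this fails, the residual has a connected component $a\in\mathcal N\setminus\mathcal S$. By (G3), $|a|\ge w_0$. By maximality and (G1), $\nu(E+a)\ge\nu(E)$.

For a polymer $T$ and a weight $w$, let
$$\Phi(E)=\max\Big\{\log\frac{\nu(E+a)}{\nu(E)}:\ a\in\mathcal N,\ T(a)=T,\ |a|=w\Big\},$$
ignoring pairs $(T,w)$ for which the set is empty. With $B=B(T)$, Lemma 6 and (9) give
$$\mathbb E_\nu\Phi\le\mathbb E_\nu\log\sum_{\substack{a\in\mathcal N\\ \operatorname{supp}a\subset B}}\frac{\nu(E+a)}{\nu(E)}=H_\nu(E_B|E_{B^c},E+\mathcal N)\le\frac w{\epsilon D}.$$

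For $g'\ne0$, the function $g\mapsto\log[\nu(g+g')/\nu(g)]$ sums to zero over $G$ and is negative at $g_*$. Its mean under $\pi$ is therefore at least some $\kappa>0$. We obtain noise $\nu$ from noise $\mu$ by resampling each site from $\pi$ with probability $\rho$. Testing with the maximizer before resampling yields
$$\mathbb E_\nu\Phi\ge(1-\rho)\,\mathbb E_\mu\Phi+\rho\kappa w .$$
Hence $\mathbb E_\mu\Phi\le-\rho\kappa w/2$ for large $D$.

We use the following concentration inequality [24, Theorem 6.7]. Let $\Phi$ be a function of independent variables, and let $\Phi_i$ be its infimum over the $i$th variable. If $\sum_i(\Phi-\Phi_i)^2\le b$ everywhere, then $\mathbb P(\Phi>\mathbb E\Phi+x)\le e^{-x^2/2b}$ for $x>0$.

Here $\Phi-\Phi_i$ is bounded by a constant and vanishes outside the support of a maximizer, so we can take $b=Cw$. Therefore $\mathbb P_\mu(\Phi\ge0)\le e^{-cw}$, and
$$P_{\rm fail}\le n\sum_{w\ge w_0}e^{-cw}\sum_{j\le w/(\epsilon D)}(e\Delta^5)^j\le e^{-c'w_0}$$
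for large $D$. Fano's inequality gives $A\le h(P_{\rm fail})+2KP_{\rm fail}$, which proves (a). ∎

**(2) Above threshold: proof of part (b).** Norms and densities now refer to the uniform measure. The density of $E+\Sigma$ has the high-temperature expansion
$$f(y)=\sum_{a\in\mathcal S^\perp}\hat\mu(a)(-1)^{a\cdot y},\qquad \hat\mu(a)=\prod_i\mathbb E(-1)^{a_i\cdot E_i}.$$
Let $f_T$ be the sum of the terms with $T(a)=T$. If $T_1,\dots,T_m$ are the components of $T$, the sets $B(T_j)$ are disjoint and nonadjacent. By (G1) and (8), $f_T=\prod_jf_{T_j}$, and the factors depend on disjoint sets of variables.

We will bound $f_T$ in $L^1$, which retains the cancellations between its terms. Let $\mathsf P_t$ resample each site uniformly at rate one. Let $\mathsf Q_t$ be the bit-flip semigroup, which multiplies a character of binary degree $w$ by $e^{-tw}$. The next lemma, proved in the Supplementary Material, upgrades an entropy bound to a moment bound.

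**Lemma 7.** Let $\nu\ge\beta>0$ be a law on $G$, and let $t>0$ satisfy $s:=\beta^3t/|G|\le1$. Let $F$ be the density of the sum of $E\sim\nu^{\otimes B}$ and an independent uniform element of any subgroup of $G^B$. Then $\log\|\mathsf P_tF\|_{1+s}\le\mathbb E[F\log F]$.

We also use the scalar case of [25, Theorem 5.1]. For $1<q<\infty$ and $t>0$, there are $c,C>0$, independent of the number of bits, such that
$$\|\mathsf Q_tF\|_q\le Ce^{-cw}\|F\|_q\tag{10}$$
whenever $F$ has no Fourier coefficients of degree below $w$.

For a small fixed $t>0$, we can write $\mu=\mathsf Q_t\mathsf P_t\nu$ with $\nu$ as in Lemma 6. Let $F$ be the density of $(E+\Sigma)_{B(T)}$ under noise $\nu$, and let $\mathbb E_i$ average over site $i$. By (8),
$$f_T=\mathsf Q_t\prod_{i\in T}(1-\mathbb E_i)\,\mathsf P_tF .$$
Lemmas 6 and 7 give $\|\mathsf P_tF\|_{1+s}\le2^{|T|}$. The function to which $\mathsf Q_t$ is applied thus has $L^{1+s}$ norm at most $4^{|T|}$. By (9), it has no coefficients of degree below $\epsilon D|T|$. For large $D$, (10) gives
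$$\|f_T\|_1\le e^{-cD|T|}.\tag{11}$$

It remains to remove the large polymers. For a set $V$ of cells, let $\Xi_V=\sum_{T\cap V=\emptyset}f_T$, and put
$$\Lambda=\max_V\|\Xi_V\|_1\,e^{-|V|/\Delta^5}<\infty .$$
For a family $\mathcal P$ of polymers, let $f^{\mathcal P}$ be the sum of $f_T$ over separated sets with no component in $\mathcal P$. Inclusion–exclusion gives
$$f^{\mathcal P}=\sum_T(-1)^{\#T}f_T\,\Xi_{N_5(T)} .$$
Here $T$ runs over separated sets whose components all lie in $\mathcal P$, $\#T$ is the number of components, and $N_5(T)$ is the radius-$5$ neighborhood. The empty set contributes $f$. In each other term the two factors depend on disjoint variables, so their $L^1$ norms multiply. Since $|N_5(T)|\le\Delta^5|T|$,
$$\|f^{\mathcal P}-f\|_1\le\Lambda\Big[\exp\Big(\sum_{T\in\mathcal P}e^{|T|}\|f_T\|_1\Big)-1\Big].\tag{12}$$

First let $\mathcal P$ consist of the polymers meeting $V$, so that $f^{\mathcal P}=\Xi_V$. By (11), the sum in (12) is at most $|V|/(2\Delta^5)$ for large $D$. With $\lambda=e^{-|V|/(2\Delta^5)}$ and $\|f\|_1=1$, we get
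$$\lambda^2\|\Xi_V\|_1\le\lambda^2+\Lambda(\lambda-\lambda^2)\le1+\Lambda/4 .$$
Maximizing over $V$ gives $\Lambda\le4/3$.

Next let $\mathcal P$ consist of the polymers with $|T|\ge w_0/\Delta^2$. The sum in (12) is at most $n\sum_{j\ge w_0/\Delta^2}(e^2\Delta^5e^{-cD})^j$. Hence $\|f^{\mathcal P}-f\|_1\le e^{-cw_0/D^3}$.

By (9) and (G3), every character in $f^{\mathcal P}$ lies in $\mathcal N^\perp$. Thus $f^{\mathcal P}$ is invariant under shifts by $\mathcal N$. If $\bar f$ is the average of $f$ over these shifts, then
$$\vartheta:=\tfrac12\|f-\bar f\|_1\le\|f-f^{\mathcal P}\|_1\le e^{-cw_0/D^3}.$$
The number $\vartheta$ is the total variation distance between the posterior of the logical class and the uniform law, averaged over syndromes. Continuity of entropy gives $A\ge\log|\mathcal N/\mathcal S|-2K\vartheta-h(\vartheta)$. Since $\log|\mathcal N/\mathcal S|$ equals $K$ in Theorem 1 and $2K$ in Theorem 2, this proves (b). ∎

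*Comparison with Raw Qubits.*— For $p\in[0,1/2]$ define
$$p_-(D,k)=\sup\{p:\lim_{L\to\infty}A_{D,k,L}(p)=0\},\qquad p_+(D,k)=\inf\{p:\lim_{L\to\infty}A_{D,k,L}(p)=K\}.$$
The first is the fundamental threshold for $Z$ errors. Beyond the second, all twist sectors are asymptotically equally likely. Data processing makes $A_{D,k,L}$ nondecreasing in $p$, so $p_-\le p_+$. Applying Theorem 1 on a finite grid of error rates gives
$$\lim_{D\to\infty}\ \max_{1\le k<D}\ \Big|h\big(p_\pm(D,k)\big)-\Big(1-\frac kD\Big)\Big|=0 .\tag{13}$$
Consequently $h(p_\pm(D,k))+h(p_\pm(D,D-k))\to1$, which is the duality relation of [8]. For $k=D/2$, both critical rates tend to $h^{-1}(1/2)\approx0.110028$.

In Theorem 1(a) our decoder is the minimum-weight decoder. Its threshold therefore has the same asymptotics as the optimal one.

Let $k/D\to\alpha$, and fix $p_x,p_z\in(0,1/2)$ with $h(p_x)\ne\alpha$ and $h(p_z)\ne1-\alpha$. For every sufficiently large $D$, (2) shows that $\lim_{L\to\infty}I_c$ equals $K$, $0$ or $-K$. The three values occur when two, one or none of the inequalities $h(p_x)<\alpha$ and $h(p_z)<1-\alpha$ hold. The phase boundaries meet at a point where
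$$I_c^{\rm raw}=1-h(p_x)-h(p_z)=0 .$$
As $\alpha$ varies, these points trace out the raw-qubit contour drawn in Fig. 1 of [2].

For a general Pauli channel, $I_c^{\rm raw}=1-h_z-h_{x|z}$. If this is positive, choose $k/D$ near the midpoint of $(h_{x|z},1-h_z)$ and take $D$ large. Theorem 2(a) then gives $I_c\to K$ as $L\to\infty$. A channel without full support is handled by adding weak depolarizing noise and using data processing.

For depolarizing noise of rate $p\in(0,3/4)$, both
$$h_z=h(2p/3),\qquad h_{x|z}=1-\Big(1-\frac{2p}3\Big)\Big[1-h\Big(\frac p{3-2p}\Big)\Big]$$
are strictly increasing. Their sum is one at $p_h\approx0.1893$. If $k/D\to1-h(2p_h/3)\approx0.453$, the two parts of Theorem 2 show that the depolarizing threshold tends to $p_h$.

*Conclusion.*— Under independent $X$ and $Z$ errors, the near agreement between the toric code threshold and the hashing bound becomes an identity in the limit of large dimension. The cell dimension fixes how the tolerable entropy is shared between the two kinds of error. Any intermediate phase within one sector is confined to a window whose width tends to zero.

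The result is asymptotic. Our proof gives no explicit $D_0$ or rate in (13), and it does not show that $p_-=p_+$ at fixed $D$. We make no claim about decoding complexity or faulty measurements. For correlated errors, Theorem 2 leaves open the regions where only one of its two entropy inequalities holds. In particular, it does not determine the limiting depolarizing threshold of the self-dual codes.

## References

[1] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, J. Math. Phys. **43**, 4452 (2002).

[2] J. Y. Lee, *Exact calculations of coherent information for toric codes under decoherence: Identifying the fundamental error threshold*, arXiv:2402.16937.

[3] R. Niwa and J. Y. Lee, Phys. Rev. A **111**, 032402 (2025).

[4] A. Honecker, M. Picco, and P. Pujol, Phys. Rev. Lett. **87**, 047201 (2001).

[5] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, Phys. Rev. A **54**, 3824 (1996).

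[6] H. Nishimori and K. Nemoto, J. Phys. Soc. Jpn. **71**, 1198 (2002).

[7] K. Takeda and H. Nishimori, *Self-dual random-plaquette gauge model and the quantum toric code*, arXiv:hep-th/0310279.

[8] K. Takeda, T. Sasamoto, and H. Nishimori, J. Phys. A **38**, 3751 (2005).

[9] L. H. English, H. Luo, Y. Wang, B. Srivastava, S. D. Bartlett, and D. J. Williamson, *Duality constrains optimal thresholds in quantum error correction*, arXiv:2607.21160.

[10] C. T. Aitchison, L. H. English, B. Béri, D. J. Williamson, and C. K. McLauchlan, arXiv:2611.26506.

[11] D. P. DiVincenzo, P. W. Shor, and J. A. Smolin, Phys. Rev. A **57**, 830 (1998); G. Smith and J. A. Smolin, Phys. Rev. Lett. **98**, 030501 (2007).

[12] I. Dumer, A. A. Kovalev, and L. P. Pryadko, Phys. Rev. Lett. **115**, 050502 (2015).

[13] M. B. Hastings, G. H. Watson, and R. G. Melko, *Self-correcting quantum memories beyond the percolation threshold*, arXiv:1309.2680.

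[14] N. Sourlas, Nature **339**, 693 (1989).

[15] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, IEEE Trans. Inf. Theory **63**, 4298 (2017).

[16] G. Reeves and H. D. Pfister, arXiv:2110.14631.

[17] E. Abbe and C. Sandon, *A proof that Reed–Muller codes achieve Shannon capacity on symmetric channels*, arXiv:2304.02509.

[18] H. D. Pfister, O. Sprumont, and G. Zémor, *Classical tensor codes and quantum Tanner codes achieve capacity on erasure channels*, arXiv:2611.14087.

[19] A. Ashikhmin, G. Kramer, and S. ten Brink, IEEE Trans. Inf. Theory **50**, 2657 (2004).

[20] A. Mandal, M. Gökduman, and H. D. Pfister, *Area theorems for quantum error correction*, arXiv:2610.22710.

[21] A. A. Sapozhenko, Metody Diskret. Analiz. **45**, 42 (1987); J. L. Lebowitz and A. E. Mazel, J. Stat. Phys. **90**, 1051 (1998).

[22] J.-P. Tillich and G. Zémor, Combin. Probab. Comput. **9**, 465 (2000).

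[23] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, J. Combin. Theory A **43**, 23 (1986).

[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford, 2013).

[25] M. Mendel and A. Naor, *Nonlinear spectral calculus and super-expanders*, Publ. Math. IHÉS **119**, 1 (2014).

[26] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014), Chapters 8 and 10.

[27] L. Gross, Amer. J. Math. **97**, 1061 (1975).

---

# Supplementary Material

## I. Comparing Two Estimates: Proof of Lemma 5

### A. Decorrelation

At fixed $\tau$, take the orthogonal Efron–Stein decomposition [26] with respect to the independent variables $\mathbf 1_{j\in S_0}$, $j\in[D]$, and $(z_I,\sigma_I)$, $I\subset[D]$. Let $f^{\le r}$ be the sum of the components of $f$ that involve at most $r$ variables. Hypercontractivity on finite product spaces [26] states that a function $P$ of degree at most $r$ satisfies
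$$\|P\|_4\le C^r\|P\|_2,\tag{S1}$$
where $C$ depends only on the smallest atom of a single variable.

Let $\mathcal F_J$ be generated by $S_0\cap J$, the pairs $(z_I,\sigma_I)$ with $I\subset J$, and all of $\tau$. Suppose that $f(S_0,\omega)$ is square integrable and invariant under permutations of $[D]$. Then, for every integer $j\ge1$ and $r=j+2^j$,
$$\|\mathbb E[f|\mathcal F_J]\|_2^2\le\|f^{\le r}\|_2^2+(d/D)^j\|f\|_2^2 .\tag{S2}$$
To see this, note that the left side is the same for all $J$ of size $d$, so we may average over $J$. A component survives the conditioning exactly when all directions that label its variables lie in $J$. A component with more than $r$ variables involves more than $j$ directions. It therefore survives with probability at most $(d/D)^j$.

We have $d/D\le1-\eta$. Letting $D\to\infty$ and then $j\to\infty$ in (S2) gives
$$\|f^{\le r}\|_2\le o(1)\|f\|_2\ \text{ for each fixed }r\quad\Longrightarrow\quad\|\mathbb E[f|\mathcal F_J]\|_2\le o(1)\|f\|_2 .\tag{S3}$$
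All $o(1)$ terms below are uniform in $s$ and $t$.

### B. Below capacity

Let $\alpha<\mathsf C$ and $1\le t\le s\le2$. Add the noisy root bit $X_{S_0}+z_\emptyset$ to the data defining $M_D(t)$. Let $q_D$ be the resulting posterior probability of the true value of $\xi$, and put $\ell_D=-\log q_D$. Define $q_J$ and $\ell_J$ in the same way from $M_J(s)$. Then
$$\mathbb E\ell_D=\mathbb Eu_+(M_D(t)),\qquad \mathbb E\ell_J=\mathbb Eu_+(M_J(s)).$$
By linearity, $\ell_D$ is a symmetric function of $(S_0,\omega)$, and $\ell_J$ is $\mathcal F_J$-measurable.

Set $f=\sqrt{\ell_D}\,\mathbf 1_{\ell_D>1/2}$. For every fixed $\tau$, the data include all the noisy bits. Hence
$$\mathbb P(f\ne0\mid\tau)\le2\,\mathbb Eu_+(M_D(1))=:\pi_D,$$
and $\pi_D\to0$ by Lemma 4. At fixed $\tau$, Hölder's inequality and (S1) give
$$\|f^{\le r}\|_2^2\le\|f\|_{4/3}\|f^{\le r}\|_4\le\pi_D^{1/4}C^r\|f\|_2\|f^{\le r}\|_2 .$$
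Divide by $\|f^{\le r}\|_2$, square, and average over $\tau$. This verifies the premise of (S3), so
$$\mathbb E\big[f\sqrt{\ell_J}\big]\le o(1)\,\mathbb E(\ell_D+\ell_J).\tag{S4}$$

The average of the two posteriors is a predictor available from the combined data, and the true posterior minimizes the expected logarithmic loss. Therefore
$$\mathbb Eu_+(M^+)\le\mathbb E\Big[-\log\frac{q_D+q_J}2\Big]=\tfrac12\mathbb E(\ell_D+\ell_J)-\mathbb E\gamma(\ell_D-\ell_J),\tag{S5}$$
where $\gamma(x)=\log[(2^{x/2}+2^{-x/2})/2]$ is even and convex, with $\gamma(0)=0$.

Let $a=\max(\ell_D,\ell_J)$ and $b=\min(\ell_D,\ell_J)$. Then
$$\gamma(a-b)\ge\gamma(\tfrac12)\big(a\,\mathbf 1_{a\ge1}-2b\,\mathbf 1_{b>1/2}\big).$$
If $a\ge1$ and $b\le a/2$, this follows from $\gamma(a/2)\ge a\gamma(1/2)$. Otherwise the right side is nonpositive.

For a posterior $(\rho,1-\rho)$ with $\rho\le1/2$, we have $\rho\log(1/\rho)\ge h(\rho)/2$. Thus each of the two losses satisfies $\mathbb E[\ell\,\mathbf 1_{\ell\ge1}]\ge\frac12\mathbb E\ell$, and
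$$\mathbb E[a\,\mathbf 1_{a\ge1}]\ge\tfrac14\mathbb E(\ell_D+\ell_J).$$
Also $b\,\mathbf 1_{b>1/2}\le f\sqrt{\ell_J}$. Together with (S4) and (S5), this proves (i) for any $c_0\le\gamma(1/2)/8$.

### C. Above capacity

Let $\alpha>\mathsf C$ and $0\le s\le t\le1$. Split the noise as $z=z'+z''$, with the two bits independent given $\sigma$ and with biases $\theta_\sigma=\theta'_\sigma\theta''_\sigma$. Choose $|\theta_\sigma|<|\theta'_\sigma|<1$, with $\theta'$ so close to $\theta$ that $\alpha>1-H(z'|\sigma)$. Let $M'_D$ be the estimate $M_D(1)$ for the noise $(z',\sigma)$. By Lemma 4, $m'_D:=\mathbb E(M'_D)^2\to0$.

Let $\zeta$ and $\zeta''$ be $(-1)^z$ and $(-1)^{z''}$, normalized to mean zero and variance one given $\sigma$. Then
$$\mathbb E[\zeta''|z,\sigma]=\rho_\sigma\zeta,\qquad \rho_\sigma=\theta'_\sigma\sqrt{\frac{1-(\theta''_\sigma)^2}{1-\theta_\sigma^2}}\ne0 .$$

Fix $\tau$ and let $P=g_D(t)^{\le r}$. Write $P$ as a multilinear polynomial in the $\zeta_I$, and replace each $\zeta_I$ by $\zeta''_I/\rho_{\sigma_I}$. The result $Q$ has degree at most $r$ in the variables $\mathbf 1_{j\in S_0}$ and $(z''_I,\sigma_I)$. It satisfies
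$$\mathbb E[Q|S_0,\sigma,z]=P,\qquad \|Q\|_4\le C^r\|P\|_2 ,$$
where the bound uses orthogonality and (S1).

The product $M_D(t)Q$ is a function of $S_0$, $\sigma$, $z''$ and the bits $X+z'$ away from the root. The conditional mean of $\xi$ given these data is $M'_D$. Hence
$$\|P\|_2^2=\mathbb E[g_DQ]=\mathbb E[M'_DM_DQ]\le(m'_D)^{1/4}\,\|g_D\|_2\,C^r\|P\|_2 .$$
As before, averaging over $\tau$ verifies the premise of (S3), now for $f=g_D(t)$. Since $M_DM_J=g_Dg_J$,
$$|\mathbb E[M_D(t)M_J(s)]|\le o(1)\big(m_D(t)+m_d(s)\big).$$

The estimate $M^-$ is a conditional expectation of $(M_D+M_J)/2$. For large $D$ it follows that $\mathbb E(M^-)^2\le\frac13(m_D(t)+m_d(s))$. By (3), $v(M)-cM^2$ is convex for some $c>0$. Jensen's inequality then gives
$$\mathbb Ev(M_D)+\mathbb Ev(M_J)-2\,\mathbb Ev(M^-)\ge\frac c3\big(m_D(t)+m_d(s)\big).$$
Since $v(M)\le CM^2$, the right side is at least $2c_0[\mathbb Ev(M_D)+\mathbb Ev(M_J)]$, with $c_0$ depending only on the constants in (3). This proves (ii). ∎

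## II. From Entropy to Moments: Proof of Lemma 7

The proof combines the Herbst argument [24] with differentiation along the noise semigroup, as in [27].

Let $F_t=\mathsf P_tF$. This is the density obtained from the noise $\nu_t=\mathsf P_t\nu\ge\beta$. Changing one site therefore changes $F_t$ by a factor in $[\beta,1/\beta]$. For any function $\chi$ invariant under the subgroup, $\mathbb E[F_t\chi]=\mathbb E_{\nu_t}\chi$, where $\mathbb E$ is the uniform average.

Treat $s\in(0,1]$ and $t\ge0$ as independent parameters. Let $F_t^{i,g}$ be $F_t$ shifted by $g\in G$ at site $i$. Define
$$\mathcal R(s,t)=\frac1s\ln\mathbb EF_t^{1+s}=\frac1s\ln\mathbb E_{\nu_t}F_t^s,\qquad \mathcal D=\sum_{i,g}\frac{\mathbb E\big[F_t^{1+s}\ln^2(F_t^{i,g}/F_t)\big]}{\mathbb EF_t^{1+s}} .$$

For $\chi>0$, write $\operatorname{Ent}\chi=\mathbb E_{\nu_t}[\chi\ln\chi]-\mathbb E_{\nu_t}\chi\,\ln\mathbb E_{\nu_t}\chi$. Tensorization of entropy [24] and Jensen's inequality give
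$$\operatorname{Ent}\chi\le\tfrac12\sum_i\mathbb E_{\nu_t}\big[(\chi-\chi^{(i)})(\ln\chi-\ln\chi^{(i)})\big],$$
where $\chi^{(i)}$ is obtained by resampling site $i$ from $\nu_t$.

Apply this to $\chi=F_t^s$, and use $|a-b|\le\max(a,b)\,|\ln(a/b)|$. Each function $F_t^s\ln^2(F_t^{i,g}/F_t)$ is invariant under the subgroup, so
$$\partial_s\mathcal R=\frac{\operatorname{Ent}(F_t^s)}{s^2\,\mathbb E_{\nu_t}F_t^s}\le\frac{\mathcal D}{2\beta}.$$

On the other hand, $\partial_tF_t=|G|^{-1}\sum_{i,g}(F_t^{i,g}-F_t)$. Using $|a-b|\ge\min(a,b)\,|\ln(a/b)|$, we find
$$\partial_t\mathcal R=-\frac{1+s}{2s|G|}\sum_{i,g}\frac{\mathbb E\big[(F_t^{i,g}-F_t)\big((F_t^{i,g})^s-F_t^s\big)\big]}{\mathbb EF_t^{1+s}}\le-\frac{\beta^2\,\mathcal D}{2|G|}.$$

Hence $\mathcal R$ is nonincreasing along the line $s=\beta^3t/|G|$. Its limit at the origin is $\mathbb E[F\ln F]\ge0$. On this line,
$$\ln\|F_t\|_{1+s}=\frac s{1+s}\,\mathcal R(s,t)\le\mathbb E[F\ln F].\qquad∎$$
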